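# A Theory of Approximate Minimal Sufficient Statistics for Contrastive Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Contrastive learning produces approximately sufficient encoders, but the identity map is sufficient too. Classical statistics singles out the *minimal* sufficient statistic, which can be computed from every other one. Lin and Mei [LM25] asked for an approximate version of this concept and for algorithms that attain it. We answer both questions. For every joint distribution on finite sets and every $\varepsilon>0$, there is a randomized $\varepsilon$-sufficient statistic $U$ such that every $\delta$-sufficient statistic contains all but a fraction $\delta/\varepsilon$ of the information in $U$. We characterize the optimal constant in this statement for general f-divergences: it is one for KL and $\chi^2$, and infinite for squared Hellinger. An explicit construction has optimal redundancy on every distribution, up to a logarithmic factor and a slack in $\varepsilon$. The information bottleneck does not have this property. For augmented views with density ratio in $[1/B,B]$, the worst-case redundancy is of order $\delta B^2\log B/\varepsilon^2$, whatever the dimension of the data. No such bound exists for general multimodal pairs. Finally, one stochastic attention layer turns a near-minimizer of the InfoNCE loss into an approximately minimal sufficient statistic.

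## 1 Introduction

Contrastive methods such as SimCLR [CKNH20] and CLIP [RKH+21] train an encoder on pairs $(X,Y)$, for instance two augmented views of an image, or an image and its caption. Oko, Lin, Cai and Mei [OLCM25] and Lin and Mei [LM25] explain their success through approximate sufficiency. An encoder with small excess contrastive risk keeps nearly everything that $X$ says about $Y$, and this property transfers to downstream tasks.

Sufficiency does not say what an encoder should discard. In the exact theory, that question is settled by the existence of a minimal sufficient statistic [LS50, Bah54]: the map $x\mapsto\mathbb P(\cdot|x)$ is sufficient and is a function of every sufficient statistic. The conclusion of [LM25] proposes extending this concept to the approximate setting and finding practical algorithms for it.

It is not clear that an extension exists. The exact minimal statistic becomes injective under an arbitrarily small perturbation of the distribution. Different approximately sufficient statistics may discard different parts of the input, and each part may be discarded by one of them. The usual substitute is the information bottleneck [TPB99], which minimizes the amount of information retained. However, a statistic that retains little may still retain something that other nearly sufficient statistics do without.

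This paper makes three contributions.

1. We prove an approximate version of the existence theorem, with no assumption on the distribution and with the optimal constant (Theorem 1). The theorem holds for an f-divergence exactly when contraction of entropy implies contraction of the corresponding f-entropy. Among power divergences, KL is the borderline case.
2. We construct such a statistic by resampling $Y$ given $X$. Its redundancy is nearly optimal on every distribution (Theorem 2), whereas that of the information bottleneck can be larger by an unbounded factor (Proposition 6).
3. We determine the worst-case redundancy for augmented views up to absolute constants (Theorem 3). We also give a post-processing step for trained encoders that inherits the optimality guarantee (Theorem 5).

Section 2 discusses earlier work. Section 3 develops the general theory, and Section 4 applies it to contrastive learning. Section 5 contains examples. The main proofs are in the appendix.

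## 2 Related work

**Approximate sufficiency.** Comparing statistics by how well one simulates another goes back to Blackwell [Bla53] and Le Cam [LC64]. Hayashi and Tan [HT18] determine the asymptotic storage cost of approximate sufficient statistics in regular parametric families. We use the notion of sufficiency from [OLCM25, LM25].

**Minimal representations.** In representation learning, minimality usually means small mutual information with the input [TPB99, SST10, AS18, FDF+20]. This agrees with the classical notion at zero error, a case revisited in [Dom26, Arm26]. Tavakoli and Bose [TB26] bound the loss from solving the bottleneck problem on top of an approximately sufficient representation.

The closest work in spirit is that of Wentworth and Lorell [WL25]. They seek a latent variable that makes $X$ and $Y$ nearly independent and is nearly determined by every other such variable. Their competitors may depend on both $X$ and $Y$, and they show that a solution exists only if it can be nearly recovered from each of $X$ and $Y$ alone. Our competitors are statistics of $X$, as in the classical theory, and we need no such condition.

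**Information-theoretic tools.** We use strong data processing constants and their tensorization [AGKN13, Rag16, BG18]. The proof of Theorem 1 adapts the idea of expander decomposition [KVV04] to entropy. Bounds on Bayesian learning curves through mutual information are standard [HO97, YB99, JVR22], and revealing noisy observations to shrink a posterior underlies pinning and stochastic localization [Mon08, EAM22]. To our knowledge, the existence theorem and the converse in Theorem 2, which bounds the learning curve by the redundancy of an arbitrary statistic, are new.

## 3 Approximate minimal sufficient statistics

Let $(X,Y)$ take values in finite sets, with positive marginals and density ratio $r(x,y)=\mathbb P(x,y)/[\mathbb P(x)\mathbb P(y)]$. None of our guarantees depends on the sizes of these sets. A *statistic* is the output of a Markov kernel applied to $X$. When several statistics appear together, they are generated independently given $X$. Logarithms are natural, and $c,c'$ denote positive absolute constants.

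Let $\phi:[0,\infty)\to\mathbb R$ be continuous and strictly convex. For a function $R\ge0$ of $X$, put
$$\mathrm{Ent}_\phi(R|T)=\mathbb E\,\phi(R)-\mathbb E\,\phi(\mathbb E[R|T]),$$
and write $\mathrm{Ent}_\phi(R)$ when $T$ is constant. The sufficiency of [LM25], for the f-divergence generated by $\phi$, is
$$\mathrm{Suff}_\phi(T)=I_\phi(X;Y)-I_\phi(T;Y)=\sum_y\mathbb P(y)\,\mathrm{Ent}_\phi(r(X,y)|T).$$
We call $T$ *$\delta$-sufficient* if $\mathrm{Suff}_\phi(T)\le\delta$. The KL case is $\phi(r)=r\log r$, and the $\chi^2$ case is $\phi(r)=(r-1)^2/2$. In the KL case we omit the subscript, so $\mathrm{Suff}(T)=I(X;Y|T)$.

**Definition 1 (Redundancy).** The redundancy of a statistic $U$ at level $\delta$ is
$$\mathrm{Red}_\delta(U)=\sup\{I(U;X|T):\ \mathrm{Suff}_\phi(T)\le\delta\}.$$

The quantity $I(U;X|T)$ has three interpretations.

- **Information.** It equals $I(U;X)-I(U;T)$, the information in $U$ that $T$ lacks.
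- **Simulation.** It equals $\min_Q\mathbb E\,\mathsf D_{\rm KL}(\mathbb P_{U|X}\|Q_T)$ over kernels $Q$. By Pinsker's inequality, every $\delta$-sufficient statistic can simulate $U$ with expected total variation error at most $\sqrt{\mathrm{Red}_\delta(U)/2}$.
- **Invariance.** For any attribute $A$ of the data, $I(U;A)\le I(T;A)+I(U;X|T)$.

A deterministic $U$ is minimal sufficient in the classical sense exactly when $\mathrm{Suff}_\phi(U)=\mathrm{Red}_0(U)=0$.

### 3.1 Existence

For a nonconstant $X$ and a statistic $T$, let
$$\lambda_\phi(X,T)=\inf_R\frac{\mathrm{Ent}_\phi(R|T)}{\mathrm{Ent}_\phi(R)},$$
where $R$ ranges over nonconstant positive functions of $X$. This is one minus the strong data processing constant of [BG18]. Let $\kappa_\phi$ be the least $\kappa$ such that $\lambda_{\rm kl}(X,T)\le\kappa\,\lambda_\phi(X,T)$ for all $(X,T)$, with $\kappa_\phi=\infty$ if there is none.

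**Theorem 1 (Existence of approximate minimal sufficient statistics).** *For $0<C<\infty$, the following statement holds if and only if $C\ge\kappa_\phi$. For every pair $(X,Y)$ and every $\varepsilon>0$, there is a statistic $U$ with $\mathrm{Suff}_\phi(U)\le\varepsilon$ and*
$$I(U;X|T)\le C\cdot\frac{\mathrm{Suff}_\phi(T)}{\varepsilon}\cdot I(U;X)\qquad\text{for every statistic }T.\tag{1}$$
*Moreover:*

*(a) $\kappa_\phi=1$ for KL, for $\chi^2$, and for $\phi(r)=r^\alpha$ with $1<\alpha\le2$.*

*(b) $\kappa_\phi\le\alpha-1$ for $\phi(r)=r^\alpha$ with $\alpha>2$.*

*(c) $\kappa_\phi=\infty$ whenever $\lim_{r\to\infty}\phi(r)/r<\infty$. This includes squared Hellinger, Jensen–Shannon, and $\phi(r)=-r^\alpha$ with $0<\alpha<1$.*

The proof is in Appendix A.2. One statistic $U$ works against all $T$ simultaneously. For KL or $\chi^2$ and any $\delta$-sufficient $T$ with $\delta<\varepsilon$, inequality (1) gives
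$$(1-\delta/\varepsilon)\,I(U;X)\le I(U;T)\le I(T;X).$$
Thus $U$ is nearly contained in $T$, and in particular it is not much larger than $T$.

The choice of divergence matters here. The downstream bounds of [LM25] take the same form for KL, $\chi^2$ and squared Hellinger sufficiency, but only the first two admit a distribution-free bound of the form (1).

### 3.2 An instance-optimal construction

The proof of Theorem 1 is not constructive. For the two main divergences there is an explicit choice.

**Definition 2 (Resampling statistic).** Let $t\ge0$.

- In the KL case, draw $k\sim\mathrm{Poisson}(t)$ and $Y_1,\dots,Y_k$ i.i.d. from $\mathbb P(\cdot|X)$. Set $U_t=(k,Y_1,\dots,Y_k)$.
- In the $\chi^2$ case, set $U_t=\big(t\sqrt{\mathbb P(y)}\,r(X,y)+\sqrt t\,\xi_y\big)_y$, with i.i.d. standard normal $\xi_y$.

Let $t_\varepsilon=\min\{t:\mathrm{Suff}_\phi(U_t)\le\varepsilon\}$.

In the KL case, $t_\varepsilon$ is the expected number of samples that a Bayesian observer needs to learn the distribution $\mathbb P(\cdot|X)$ to error $\varepsilon$.

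**Theorem 2 (Resampling is instance-optimal).** *Consider KL or $\chi^2$-sufficiency. Let $0<\delta\le\varepsilon<I:=I_\phi(X;Y)$ and $U=U_{t_\varepsilon}$.*

*(a) We have $I(U;X|T)\le t_\varepsilon\,\mathrm{Suff}_\phi(T)$ for every $T$, and $\varepsilon t_\varepsilon\le I(U;X)$. Hence $U$ satisfies (1) with $C=1$.*

*(b) For every $\gamma\in(0,1]$ and every statistic $V$ with $\mathrm{Suff}_\phi(V)\le(1-\gamma)\varepsilon$,*
$$\mathrm{Red}_\delta(U)\le\delta\,t_\varepsilon\le4\Big(\log_2\frac I\varepsilon+\frac1\gamma\Big)\,\mathrm{Red}_\delta(V).$$

The proof is in Appendix A.3. The competitor $V$ may be tailored to the distribution and to $\delta$, whereas $U$ does not depend on $\delta$. So the least achievable redundancy, a minimax quantity over two statistics, is essentially $\delta$ times a sample complexity. Example 1 shows that the logarithm cannot be removed for this construction.

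## 4 Minimal sufficiency in contrastive learning

From now on we use KL-sufficiency. We say that $(X,Y)$ is a *pair of augmented views* if $X$ and $Y$ are i.i.d. given a raw sample $\omega$, as in SimCLR. In CLIP, the pair is arbitrary. The following condition is the distributional half of Assumption 1 in [LM25].

**Assumption 1 (Bounded density ratio).** For all $x,y$, we have $1/B\le r(x,y)\le B$.

### 4.1 Dimension-free redundancy for augmented views

Theorem 1 bounds the fraction of the information in $U$ that is redundant. For augmented views, the redundancy is also small in absolute terms.

**Theorem 3 (Worst-case redundancy).** *Let $0<\delta\le\varepsilon\le1$.*

*(a) For every pair of augmented views satisfying Assumption 1,*
$$\mathrm{Red}_\delta(U_{t_\varepsilon})\le\frac{4B^2\log B}{\varepsilon^2}\,\delta.$$

*(b) Let $B\ge64$ and $\varepsilon\le1/(48B)$. There is such a pair for which every $\varepsilon$-sufficient $V$ has*
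$$\mathrm{Red}_\delta(V)\ge\frac{cB^2\log B}{\varepsilon^2}\,\delta.$$
*Moreover, for each such $V$, some deterministic $T$ with $\mathrm{Suff}(T)\le c'\varepsilon^2/B^2$ cannot simulate $V$ with expected total variation error below $1/3$.*

*(c) For every $\delta>0$, there is a general pair $(X,Y)$ satisfying Assumption 1 with $B=2$ for which every $\frac1{24}$-sufficient $V$ has $\mathrm{Red}_\delta(V)\ge1/8$.*

The proof is in Appendix B.1. By part (a), one $\varepsilon$-sufficient representation can be simulated from every $\delta$-sufficient encoder once $\delta\ll\varepsilon^2/(B^2\log B)$. By part (b), this threshold is sharp, and it remains sharp up to the factor $\log B$ if simulation is measured in total variation. Part (c) separates SimCLR from CLIP, although their sufficiency guarantees have the same form.

There is also a deterministic version, at a slower rate.

**Proposition 4 (Deterministic statistics).** *In the setting of Theorem 3(a), there is a deterministic $\varepsilon$-sufficient statistic $T_\star$ such that every $\delta$-sufficient $T$ admits a function $h$ with*
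$$\mathbb P(T_\star\ne h(T))\le8B^4\varepsilon^{-4/3}\delta^{1/3}.$$

The proof is in Appendix B.2. Example 2 shows that the exponent $1/3$ is optimal.

### 4.2 Finding minimal statistics from a trained encoder

Resampling requires the unknown distribution $\mathbb P(\cdot|x)$. We replace it by attention over a memory bank.

Let $f,g$ be trained encoders with values in $\mathbb R^p$ and $\|f\|_2^2,\|g\|_2^2\le\log B$. In SimCLR, $g=f$. Let $\mathbb P_{\mathsf S}(y|x)\propto\mathbb P(y)\exp\langle f(x),g(y)\rangle$, and define
$$\mathcal E=\mathbb E\,\mathsf D_{\rm KL}\big(\mathbb P(\cdot|X)\,\|\,\mathbb P_{\mathsf S}(\cdot|X)\big).$$
This is the excess InfoNCE risk at infinite batch size [LM25, Appendix A.3].

**Algorithm (Stochastic attention).** Store $g(y_1),\dots,g(y_N)$ for fresh i.i.d. samples $y_j$ from the marginal of $Y$. On input $x$:

1. Compute the weights $\pi_j(x)\propto\exp\langle f(x),g(y_j)\rangle$ for $j\in[N]$.
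2. Draw $k\sim\mathrm{Poisson}(t)$ and indices $j_1,\dots,j_k$ i.i.d. from $\pi(x)$.
3. Output $\widehat U_t=\big(k,\sum_{i\le k}g(y_{j_i})\big)\in\mathbb R^{p+1}$.

For a fixed bank, let $J\sim\pi(X)$ and $\widehat{\mathrm{Suff}}(T)=I(X;J|T)$. Let $\hat t$ be the least $t$ with $\widehat{\mathrm{Suff}}(\widehat U_t)\le\varepsilon/2$.

**Theorem 5 (Minimal sufficiency of the learned representation).** *Let $(X,Y)$ be any pair satisfying Assumption 1, let $I=I(X;Y)$, and put*
$$\eta=c\log(eB)\Big[\mathcal E+B^4\sqrt{\log(2/\zeta)/N}\Big].$$
*With probability at least $1-\zeta$ over the bank, the following hold whenever $\varepsilon<I$ and $\eta\le\delta\le\varepsilon/16$.*

*(a) For every $t\ge\hat t$, we have $\mathrm{Suff}(\widehat U_t)\le\varepsilon$ and $\mathrm{Red}_\delta(\widehat U_t)\le4t\delta$. Moreover,*
$$\hat t\le\frac{4p}\varepsilon\log\Big(1+\frac{3\log B}{\sqrt\varepsilon}\Big).\tag{2}$$

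*(b) The statistic $\widehat U=\widehat U_{\hat t}$ satisfies $\mathrm{Red}_\delta(\widehat U)\le8(\delta/\varepsilon)\,I(\widehat U;X)$ and*
$$\mathrm{Red}_\delta(\widehat U)\le64\Big(\log_2\frac I\varepsilon+4\Big)\inf_{V:\ \mathrm{Suff}(V)\le\varepsilon/16}\mathrm{Red}_\delta(V).$$

The proof is in Appendix B.3. The algorithm needs no retraining and no labels, and the infimum in (b) includes statistics designed with full knowledge of the distribution.

For the SimCLR empirical risk minimizer with $n$ pairs and batch size $K$, the proof of [LM25, Theorem 1] gives
$$\mathcal E\le(1+\mathrm{poly}(B)/K)\,(\text{generalization error}+\text{approximation error}),$$
where the generalization error is of order $n^{-1/2}$. Theorem 5 therefore gives an end-to-end guarantee when the approximation error is small. The value $\hat t$ depends only on the trained model and the marginal of $X$. We do not analyze its estimation, but part (a) allows the explicit choice on the right of (2).

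### 4.3 Using the representation for downstream tasks

Pinsker's inequality and the invariance property of Section 3 immediately give the following.

**Corollary 1 (Prediction and invariance).** *In the setting of Theorem 5(a), every function $h$ of $Y$ with values in $[0,1]$ and every attribute $A$ of the data satisfy*
$$\mathbb E\big(\mathbb E[h(Y)|X]-\mathbb E[h(Y)|\widehat U_t]\big)^2\le\frac\varepsilon2,\qquad I(\widehat U_t;A)\le\inf_{T:\ \mathrm{Suff}(T)\le\delta}I(T;A)+4t\delta.$$

The minimizing $T$ may differ from one attribute to another. Thus $\widehat U_t$ nearly removes every nuisance that some $\delta$-sufficient encoder could remove, without being told what the nuisances are.

## 5 Examples

### 5.1 The information bottleneck

A *bottleneck optimum at level $\varepsilon$* minimizes $I(V;X)$ subject to $\mathrm{Suff}(V)\le\varepsilon$.

Let $X=(A_+,A_-,S)$ have independent uniform components, with $A_\pm\in[n]$ and $S\in\{+,-\}$. Put $L=\log n$ and $\gamma=L^{-1/2}$. Let the sign $J$ equal $S$ with probability $(1+\gamma)/2$, and let $Y=(J,A_J)$. The bit $S$ is almost irrelevant to $Y$, but it indicates which of $A_\pm$ is slightly more useful to store.

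**Proposition 6 (The bottleneck is not instance-optimal).** *Let $\varepsilon=(1-\gamma)L/2$ and $\delta=1/L$. As $n\to\infty$, every bottleneck optimum $V$ at level $\varepsilon$ has $\mathrm{Red}_\delta(V)\ge\log2-o(1)$, while $\mathrm{Red}_\delta(U_{t_\varepsilon})\le2/L$.*

The proof is in Appendix C. The bottleneck leaks the whole bit $S$, although a statistic with the same sufficiency has vanishing redundancy.

### 5.2 Sharpness

**Example 1 (The logarithm in Theorem 2).** Let $n\ge8$, and let $X=(A,S)$ consist of two independent uniform $n$-bit strings. Let $Y$ reveal each bit of $A$ independently with probability $1/2$, and one uniformly chosen bit of $S$, together with their positions. Take $\varepsilon=2\log2$ and $\delta=\log2$, so that $I/\varepsilon=(n+2)/4$.

The statistic $V=A$ has $\mathrm{Suff}(V)=\varepsilon/2$. Shearer's inequality gives $\mathrm{Suff}(T)\ge H(A|T)/2$ for all $T$, so $\mathrm{Red}_\delta(V)\le2\delta$. On the other hand, $\mathrm{Suff}(U_t)\ge\frac n2e^{-t/2}\log2$, so $t_\varepsilon\ge2\log(n/4)$. Hence
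$$\mathrm{Red}_\delta(U_{t_\varepsilon})\ge I(U_{t_\varepsilon};X|A)=n(1-e^{-t_\varepsilon/n})\log2\ge\delta\log(n/4).$$

**Example 2 (Randomization is needed for the linear rate).** Let $n\ge2$. Let the raw sample be a uniform sign, and let a view equal $z\in[n]$ with probability $(1\pm u_z)/n$, where $u_z=(2z-n-1)/(2n)$. Then $r(z,z')=1+u_zu_{z'}\in[3/4,5/4]$, and $I(X;Y)\ge\frac25(\mathbb Eu_X^2)^2>10^{-3}$ by Lemma 1(e) below.

A deterministic $10^{-3}$-sufficient statistic is therefore nonconstant, so it separates two adjacent points. The statistic $T$ that merges only these two points has $\mathrm{Suff}(T)\le\delta:=n^{-3}$. Any attempt to recover the first statistic from $T$ fails with probability at least $1/n=\delta^{1/3}$.

## 6 Conclusion

Minimal sufficiency has an approximate counterpart for KL and $\chi^2$, provided statistics may be randomized. Its cost is governed by a learning curve, and a trained contrastive model attains that cost up to a logarithmic factor and a slack in $\varepsilon$.

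Three questions remain open. The first is whether another efficient construction removes the logarithm in Theorem 2. The second is how to estimate $\hat t$ from few samples. The third is whether some form of Theorem 5 holds when the approximation error of the score is large.

## A Proofs in Section 3

### A.1 Elementary properties

Write $\mathrm{Var}(R|T)=\mathbb E(R-\mathbb E[R|T])^2$. We often use *superadditivity*: $\sum_iI(W;X_i)\le I(W;X_1,\dots,X_n)$ when the $X_i$ are independent.

**Lemma 1.** *Let $T,U,V$ be statistics.*

*(a) $\mathrm{Suff}_\phi(T,U)\le\mathrm{Suff}_\phi(T)$.*

*(b) $I(U;X|T)\le I(V;X|T)+I(U;X|V,T)$.*

*(c) $\mathrm{Red}_\delta(V)/\delta$ is nonincreasing in $\delta$.*

*(d) $\lambda_{\rm kl}(X,T)\ge\lambda$ if and only if $I(W;X|T)\ge\lambda I(W;X)$ for all statistics $W$.*

*(e) If $0<a\le R\le b$, then $\mathrm{Var}(R|T)/(2b)\le\mathrm{Ent}(R|T)\le\mathrm{Var}(R|T)/(2a)$.*

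*Proof.* Parts (a), (b) and (e) follow from Jensen's inequality, the chain rule and Taylor's formula, respectively.

For (c), let $T'$ equal $T$ with probability $\theta$ and $X$ otherwise, with a flag recording the choice. Passing from $T$ to $T'$ multiplies both $\mathrm{Suff}_\phi(T)$ and $I(V;X|T)$ by $\theta$.

For (d), put $R_w(x)=(d\mathbb P_{W|X=x}/d\mathbb P_W)(w)$. Then $I(W;X|T)=\int\mathrm{Ent}(R_w|T)\,\mathbb P_W(dw)$, and likewise without $T$. This gives one direction, since the inequality defining $\lambda_{\rm kl}$ extends to $R\ge0$ by continuity. Conversely, take a binary $W$ with $\mathbb P(W=1|X)=\theta R$. Then $I(W;X|T)=\theta\,\mathrm{Ent}(R|T)+O(\theta^2)$, and likewise without $T$. Let $\theta\to0$. ∎

### A.2 Proof of Theorem 1

**Step 1: a response to one competitor.** Suppose $C\ge\kappa_\phi$. Fix $T$, let $\delta=\mathrm{Suff}_\phi(T)$, and let $\lambda>C\delta/\varepsilon$.

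Identify a statistic $U$ with the law $\pi_U$ of its posterior $\mathbb P_{X|U}$. These laws form the set $\mathcal M$ of probability measures on the simplex with mean $\mathbb P_X$, which is convex and weakly compact. Given posteriors $\mu$ for $U$ and $\mu'$ for $T$, put $w(x)=\mu(x)\mu'(x)/\mathbb P(x)$. Conditional independence gives
$$H(X|U,T)=\iint\sum_xw(x)\log\frac{\sum_{x'}w(x')}{w(x)}\ \pi_U(d\mu)\,\pi_T(d\mu').$$
The integrand is continuous. Hence $I(U;X|T)=H(X|T)-H(X|U,T)$ is continuous and affine in each of $\pi_U$ and $\pi_T$. Both $I(U;X)$ and $\mathrm{Suff}_\phi(U)$ are also continuous and affine in $\pi_U$.

Let $U$ maximize
$$G(U)=\lambda I(U;X)-I(U;X|T).$$
By Carathéodory's theorem, we may take $U$ to have finitely many values, each of positive probability. A constant statistic has $G=0$, so
$$I(U;X|T)\le\lambda I(U;X).\tag{3}$$

Fix a value $u$. Appending a further statistic $W$ on the event $U=u$ cannot increase $G$. By the chain rule,
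$$I(W;X|T,U=u)\ge\lambda I(W;X|U=u)\quad\text{for all }W.$$
Given $U=u$, the statistic $T$ is still generated from $X$ by the same kernel. By Lemma 1(d), either $X$ is constant under this conditional law, or $\lambda_{\rm kl}\ge\lambda$ and hence $\lambda_\phi\ge\lambda/C$ under it. Apply this to $R=r(X,y)$, and average over $u$ and $y$:
$$\delta\ge\mathrm{Suff}_\phi(T,U)\ge(\lambda/C)\,\mathrm{Suff}_\phi(U).$$
Thus $\mathrm{Suff}_\phi(U)\le\varepsilon$.

**Step 2: one statistic for all competitors.** Let $\mathcal M_\varepsilon\subseteq\mathcal M$ be the compact convex set of $\varepsilon$-sufficient statistics, and put
$$F(U,T)=\varepsilon I(U;X|T)-C\,\mathrm{Suff}_\phi(T)\,I(U;X).$$
By (3), $\min_{U\in\mathcal M_\varepsilon}F(U,T)\le(\lambda\varepsilon-C\delta)H(X)$. Letting $\lambda\downarrow C\delta/\varepsilon$ shows that this minimum is nonpositive for every $T$. The function $F$ is continuous and affine in each argument, so the minimax theorem [Sio58] gives
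$$\min_{U\in\mathcal M_\varepsilon}\max_{T\in\mathcal M}F(U,T)\le0.$$
This is (1).

**Step 3: necessity.** Suppose (1) can always be achieved with constant $C$. Fix $(X_0,T_0)$ and a nonconstant positive function $R$ of $X_0$. Let $\lambda=\lambda_{\rm kl}(X_0,T_0)$, choose $M\ge2$ with $R\le M$, and put $\theta=1/(2M)$.

Let $D\sim\mathrm{Bernoulli}(\theta)$. If $D=1$, let $X=(X_1,\dots,X_n)$ consist of i.i.d. copies of $X_0$. If $D=0$, let $X$ be a new symbol $*$. Define $Y\in\{0,\dots,n\}$ by $\mathbb P(Y=i|x)=\theta\,r(x,i)/n$ for $i\ge1$, where
$$r(x,i)=R(x_i),\qquad r(*,i)=\frac{1-\theta\,\mathbb ER}{1-\theta}.$$
The remaining probability, which is at least $1/2$, goes to $Y=0$. Since $\mathbb E\,r(X,i)=1$, these numbers are indeed the density ratios.

Let $T$ consist of $D$ and, when $D=1$, the outputs $T_1,\dots,T_n$ of the kernel of $T_0$ applied independently to the coordinates. Given $D$, the ratio $r(X,0)$ concentrates by the law of large numbers. Therefore
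$$\mathrm{Suff}_\phi(T)=\theta^2\,\mathrm{Ent}_\phi(R|T_0)+o(1).$$

Fix $\gamma\in(0,1)$, take $\varepsilon=(1-\gamma)\theta^2\mathrm{Ent}_\phi(R)$, and let $U$ be an $\varepsilon$-sufficient statistic satisfying (1). In the next two displays we condition on $D=1$. From $\mathrm{Suff}_\phi(U,D)\le\varepsilon$, we get
$$\frac1n\sum_i\Big(\mathbb E\,\phi(\mathbb E[R(X_i)|U])-\phi(\mathbb ER)\Big)\ge\gamma\,\mathrm{Ent}_\phi(R).$$
The function $\phi$ is Lipschitz on $[\min R,\max R]$. By Pinsker's inequality, the $i$th term is at most a constant times $\sqrt{I(U;X_i)}$. Superadditivity now shows that $I(U;X|D=1)$ grows linearly in $n$.

Next, the standard tensorization argument and Lemma 1(d) give
$$I(U;T_{1:n})=\sum_iI(U,T_{<i};T_i)\le\sum_iI(U,X_{<i};T_i)\le(1-\lambda)\sum_iI(U,X_{<i};X_i)=(1-\lambda)I(U;X_{1:n}).$$
Removing the conditioning, we have $I(U;X)\to\infty$ and
$$I(U;X|T)\ge\lambda I(U;X|D)\ge\lambda\big(I(U;X)-\log2\big).$$
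Divide (1) by $I(U;X)$, and let $n\to\infty$ and then $\gamma\to0$. This yields $\lambda\le C\,\mathrm{Ent}_\phi(R|T_0)/\mathrm{Ent}_\phi(R)$, so $C\ge\kappa_\phi$.

**Step 4: the values of $\kappa_\phi$.** If $T$ erases $X$ with probability $1/2$, then $\lambda_\phi=1/2$ for every $\phi$. Hence $\kappa_\phi\ge1$, with equality for KL by definition.

For $\phi(r)=r^\alpha$ with $1<\alpha<2$, the second derivative is a positive multiple of $\int_0^\infty s^{\alpha-2}(r+s)^{-1}ds$. Taylor's formula and Tonelli's theorem give
$$\mathrm{Ent}_\phi(R|T)=c_\alpha\int_0^\infty s^{\alpha-2}\,\mathrm{Ent}(R+s|T)\,ds.$$
Representations of this kind are a standard tool for comparing contraction coefficients; see [Rag16]. For $\alpha=2$, we have $\mathrm{Var}(R|T)=\lim_{s\to\infty}2s\,\mathrm{Ent}(R+s|T)$. Both identities also hold without $T$. Thus $\lambda_\phi\ge\lambda_{\rm kl}$, which proves (a).

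For $\alpha>2$, put $\theta=1/(\alpha-1)$. The inequalities of Jensen, Hölder and Young give
$$(\mathbb ER)^\alpha\le(\mathbb ER^{\alpha/2})^2\le\theta(\mathbb ER)^\alpha+(1-\theta)\mathbb ER^\alpha.$$
Equivalently, $\mathrm{Var}(R^{\alpha/2})\le\mathrm{Ent}_\phi(R)\le(\alpha-1)\mathrm{Var}(R^{\alpha/2})$. This also holds conditionally, so (b) follows from the case $\alpha=2$.

For (c), let $a=\lim_{r\to\infty}\phi(r)/r$. Take $X$ uniform on $[M]^2$ and $T=(i,X_i)$, with $i$ uniform on $\{1,2\}$. Superadditivity and Lemma 1(d) give $\lambda_{\rm kl}\ge1/2$. Let $R=1+M^2\mathbf 1\{X=(1,1)\}$, so that $\mathbb E[R|T]=1+M\mathbf 1\{X_i=1\}$. As $M\to\infty$, both $\mathbb E\phi(R)$ and $\mathbb E\phi(\mathbb E[R|T])$ tend to $\phi(1)+a$. Hence $\mathrm{Ent}_\phi(R|T)\to0$, whereas $\mathrm{Ent}_\phi(R)\to\phi(1)+a-\phi(2)>0$ by strict convexity. ∎

### A.3 Proof of Theorem 2

**Lemma 2.** *In both cases of Definition 2, every statistic $T$ satisfies*
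$$I(U_t;X|T)=\int_0^t\mathrm{Suff}_\phi(T,U_v)\,dv.\tag{4}$$

*Proof.* In the KL case, the chain rule gives
$$I(U_t;X|T)=\sum_{j\ge0}\mathbb P(k>j)\,\mathrm{Suff}(T,Y_1,\dots,Y_j).$$
Now use $\frac d{dt}\mathbb P(k>j)=\mathbb P(k=j)$.

In the $\chi^2$ case, put $\psi=(\sqrt{\mathbb P(y)}\,r(X,y))_y$. The I-MMSE formula [GSV05], applied conditionally on $T$, states that
$$\frac d{dt}I(U_t;X|T)=\tfrac12\mathbb E\|\psi-\mathbb E[\psi|T,U_t]\|_2^2.$$
The right side is $\mathrm{Suff}_{\chi^2}(T,U_t)$. ∎

Write $s(t)=\mathrm{Suff}_\phi(U_t)$. If $U'_v$ is a conditionally independent copy of $U_v$, then the posterior of $X$ given $(U_t,U'_v)$ has the same law as its posterior given $U_{t+v}$. Hence $\mathrm{Suff}_\phi(U_t,U'_v)=s(t+v)$. The function $s$ is continuous and nonincreasing, with $s(0)=I$. By (4), $ts(t)\le H(X)$, so $t_\varepsilon$ is finite.

**Part (a).** The first claim follows from (4) and Lemma 1(a). The second follows from (4) with $T$ constant, since $s\ge\varepsilon$ on $[0,t_\varepsilon]$.

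**Part (b).** The idea is to use $U_t$ as the competitor against $V$. Fix any $C>\mathrm{Red}_\delta(V)/\delta$. For $t\le t_\varepsilon$ we have $s(t)\ge\delta$, so Lemma 1(c) gives $I(V;X|U_t)\le Cs(t)$. For $u>0$, identity (4) and Lemma 1(a,b) give
$$u\,s(t+u)\le I(U'_u;X|U_t)\le I(V;X|U_t)+I(U'_u;X|V,U_t)\le Cs(t)+u\,\mathrm{Suff}_\phi(V).$$
Therefore
$$s(t+u)\le(1-\gamma)\varepsilon+\frac Cu\,s(t).\tag{5}$$

While $s(t)\ge4\varepsilon$, a step of length $u=4C$ at least halves $s$. After at most $\log_2(I/\varepsilon)$ such steps, $s(t)<4\varepsilon$. If $s(t)$ still exceeds $\varepsilon$, then by (5) one step of length $4C/\gamma$ brings it to at most $\varepsilon$. Thus $t_\varepsilon\le4C(\log_2(I/\varepsilon)+1/\gamma)$. Let $C\downarrow\mathrm{Red}_\delta(V)/\delta$. ∎

We record one consequence. By part (a) and Lemma 1(b), $\varepsilon t_\varepsilon\le I(U;X)\le I(V;X)+t_\varepsilon\mathrm{Suff}_\phi(V)$. Hence
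$$t_\varepsilon\le\frac{2I(V;X)}{\varepsilon}\qquad\text{whenever }\mathrm{Suff}_\phi(V)\le\varepsilon/2.\tag{6}$$
This is a form of the rate–distortion bound on learning curves [YB99, JVR22].

## B Proofs in Section 4

### B.1 Proof of Theorem 3

**Part (a).** Let $L_\omega(y)=\mathbb P(y|\omega)/\mathbb P(y)$. Since the views are i.i.d. given $\omega$,
$$\mathbb E[L_\omega(y)|X]=r(X,y),\qquad\mathbb E\,L_\omega(y)^2=r(y,y)\le B.$$
By Jensen's inequality, $I(\omega;X)=I(\omega;Y)\le\log B$.

Let $V=(\omega_1,\dots,\omega_m)$ consist of i.i.d. draws from $\mathbb P(\omega|X)$. Then $I(V;X)\le m\log B$. The average $m^{-1}\sum_iL_{\omega_i}(y)$ estimates $r(X,y)$ with mean squared error at most $B/m$. Since $r\ge1/B$, Lemma 1(e) gives $\mathrm{Suff}(V)\le B^2/(2m)$. Take $m=\lceil B^2/\varepsilon\rceil\le2B^2/\varepsilon$, and apply (6) and Theorem 2(a). If $\varepsilon\ge I(X;Y)$, then $t_\varepsilon=0$ and there is nothing to prove.

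**Part (b): the construction.** Put $q=\lfloor B/4\rfloor\ge16$, $b=q^2$, and $h=\lfloor1/(192\varepsilon)\rfloor\ge q$. A *long* view is an array $z\in[q]^{b\times h}$. A *short* view is a pair $(j,w)\in[b]\times[q]^h$. The raw sample is of one of three equally likely kinds.

1. It is a uniform triple $(j,i,a)\in[b]\times[h]\times[q]$. With probability $1-1/q$, its view is a uniform long view subject to $z_{ji}=a$. Otherwise the view is $(j,w)$, with $w$ uniform subject to $w_i=a$.
2. Its view is a uniform long view with probability $1-1/q$, and a uniform short view otherwise.
3. Its view is always a uniform short view.

A view is long with probability $\frac23(1-1/q)\ge\frac12$, and is uniform given its type. Define
$$\rho(z,z')=\frac q{bh}\#\{(j,i):z_{ji}=z'_{ji}\},\qquad\rho(z,(j,w))=\frac qh\#\{i:z_{ji}=w_i\}.$$
For two short views, define $\rho((j,w),(j',w'))=\mathbf 1\{j=j'\}\frac{bq}h\#\{i:w_i=w'_i\}\le q^3$. Direct computation shows that the density ratios for long–long, long–short and short–short pairs are, respectively,
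$$\frac34(1+\rho),\qquad\frac{3(1+\rho)}{2(q+2)},\qquad\frac{3(q^2+1+\rho)}{(q+2)^2}.$$
All lie in $[1/q,4q]$, so Assumption 1 holds.

Given a long view $X=z$, the view $Y$ is short with probability $1/q$. Given its type, $Y$ has density $(1+\rho(z,\cdot))/2$ with respect to the uniform law.

**Part (b): erasing entries is cheap.** For $E\subseteq[b]\times[h]$, let $T_E$ erase the entries in $E$ from a long view and leave short views intact. Lemma 1(e) with $a=1/2$ gives
$$\mathrm{Suff}(T_E)\le\frac{|E|\,q}{4b^2h^2}+\frac1q\cdot\frac{|E|\,q}{4bh^2}\le\frac{|E|}{2bh^2}.\tag{7}$$

**Part (b): a sufficient statistic predicts most entries.** Condition on $X$ being long. Let $\mu_{ji}$ be the posterior of $X_{ji}$ given $V$, let $e_{ji}=1-\mathbb E\max_a\mu_{ji}(a)$ be its Bayes error, and let $\bar e$ be the average of the $e_{ji}$.

Fix $X=z$, the value of $V$, and a row $j$. Let $w$ be uniform, and set
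$$P=1+\frac qh\sum_i\mathbf 1\{w_i=z_{ji}\},\qquad Q=1+\frac qh\sum_i\mu_{ji}(w_i).$$
Thus $P=1+\rho(z,(j,w))$, and $Q$ is its posterior mean. Write $\Delta=P-Q=\sum_i\xi_i$ and $P+Q=2+\sum_i\chi_i$, where $(\xi_i,\chi_i)$ depends only on $w_i$. Here $\mathbb E_w\xi_i=0$, $0\le\chi_i\le2q/h\le2$, and $\sum_i\mathbb E_w\chi_i=2$. By independence, the cross terms vanish in $\mathbb E_w[\Delta^2\chi_l]$, so
$$\mathbb E_w[\Delta^2(P+Q)]=2\,\mathbb E_w\Delta^2+\sum_{i\ne l}\mathbb E_w\xi_i^2\,\mathbb E_w\chi_l+\sum_i\mathbb E_w[\xi_i^2\chi_i]\le6\,\mathbb E_w\Delta^2.$$
Taylor's formula and the Cauchy–Schwarz inequality now give
$$\mathbb E_w\Big[P\log\frac PQ-P+Q\Big]\ge\mathbb E_w\frac{\Delta^2}{2(P+Q)}\ge\frac{\mathbb E_w\Delta^2}{12}=\frac q{12h^2}\sum_i\|\mathbf 1_{z_{ji}}-\mu_{ji}\|_2^2.$$
Also $\mathbb E\|\mathbf 1_{X_{ji}}-\mu_{ji}\|_2^2=1-\mathbb E\|\mu_{ji}\|_2^2\ge e_{ji}$. Revealing the type of $X$ can only decrease $\mathrm{Suff}(V)$. Keeping only the contribution of long $X$ and short $Y$, we obtain
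$$\mathrm{Suff}(V)\ge\frac12\cdot\frac1q\cdot\frac12\cdot\frac{q\,\bar e}{12h}=\frac{\bar e}{48h}.$$
So $\mathrm{Suff}(V)\le\varepsilon$ implies $\bar e\le1/4$.

**Part (b): conclusion.** Take $E=[b]\times[h]$. Superadditivity and Fano's inequality give
$$I(V;X|T_E)\ge\frac{bh}2\Big(\frac34\log q-\log2\Big)\ge\frac{bh}4\log q.$$
By (7), $\mathrm{Suff}(T_E)\le1/(2h)$, and $\delta\le1/(2h)$. Lemma 1(c) therefore gives $\mathrm{Red}_\delta(V)\ge\frac\delta2q^2h^2\log q$, which is the first claim.

For the second claim, let $E$ be a single entry with $e_{ji}\le1/4$. By (7), $\mathrm{Suff}(T_E)\le1/(2q^2h^2)\le c'\varepsilon^2/B^2$. On long views, $V$ predicts this entry with probability at least $3/4$. Anything generated from $T_E$ predicts it with probability $1/q$. The expected total variation error is thus at least $\frac12(\frac34-\frac1{16})>\frac13$.

**Part (c).** Let $n\ge1/\delta$ and let $X$ be uniform on $\{\pm1\}^n$. Let $Y=(i,\sigma)$, where $i$ is uniform and the sign $\sigma$ equals $X_i$ with probability $3/4$. Then $r=1+\sigma x_i/2\in[1/2,3/2]$.

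Let $m_i=\mathbb E[X_i|V]$, and let $e_i=\mathbb E(1-|m_i|)/2$ be the Bayes error. By Lemma 1(e),
$$\mathrm{Suff}(V)\ge\frac1{12n}\sum_i\mathbb E(1-m_i^2)\ge\frac1{6n}\sum_ie_i.$$
If $\mathrm{Suff}(V)\le1/24$, then some $e_i\le1/4$. The statistic $T$ that erases coordinate $i$ has $\mathrm{Suff}(T)\le1/n$. By Fano's inequality,
$$I(V;X|T)\ge I(V;X_i)\ge\log2-H(\mathrm{Bernoulli}(1/4))>1/8.\qquad∎$$

### B.2 Proof of Proposition 4

We use the standard randomly shifted grid. The kernel $r(x,y)=\mathbb E[L_\omega(x)L_\omega(y)]$ defines a positive semidefinite operator on $L^2(\mathbb P_Y)$ with trace at most $B$. Its eigenvalues $\sigma_1\ge\sigma_2\ge\cdots$ therefore satisfy $\sum_{i>d}\sigma_i^2\le B^2/d$.

Let $\psi(x)\in\mathbb R^d$ be the coordinates of $r(x,\cdot)$ along the top $d$ eigenvectors, padded with zeros if necessary. Let $T_\star$ be the cell containing $\psi(X)$ in a shifted cubic grid of side $w$. For every shift, Lemma 1(e) gives
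$$\mathrm{Suff}(T_\star)\le\frac B2\Big(\frac{B^2}d+dw^2\Big)\le\varepsilon\qquad\text{for }d=\lceil B^3/\varepsilon\rceil,\quad w^2=\frac{\varepsilon}{Bd}.$$

Put $a=(B\delta w/d)^{1/3}$. By averaging over shifts, choose one for which $\psi(X)$ lies within distance $a$ of a cell wall with probability at most $2da/w$.

If $T$ is $\delta$-sufficient, Lemma 1(e) gives $\mathbb E\|\psi-\mathbb E[\psi|T]\|_2^2\le2B\delta$. Let $h(T)$ be the cell containing $\mathbb E[\psi|T]$. By Markov's inequality,
$$\mathbb P(T_\star\ne h(T))\le\frac{2da}w+\frac{2B\delta}{a^2}=4d\Big(\frac{B^2\delta}\varepsilon\Big)^{1/3}\le8B^4\varepsilon^{-4/3}\delta^{1/3}.\qquad∎$$

### B.3 Proof of Theorem 5

The main step is to show that the model assigns nearly the correct sufficiency to all statistics at once, including those that depend on the bank.

**Lemma 3 (Uniform stability of sufficiency).** *With probability at least $1-\zeta$, every statistic $T$ satisfies*
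$$\Big|\mathrm{Suff}(T)^{1/2}-\widehat{\mathrm{Suff}}(T)^{1/2}\Big|\le\eta^{1/2}.$$

*Proof.* Let $\nu$ be the law of $Y$, and let $q(x,y)=\mathbb P_{\mathsf S}(y|x)/\nu(y)$. Both $r$ and $q$ take values in $\mathcal I=[B^{-2},B^2]$. For a function $a(x,y)$ with values in $\mathcal I$, define
$$\Psi(a)=\sum_y\nu(y)\,\mathrm{Ent}(a(X,y)|T)=\min_b\sum_y\nu(y)\,\mathbb E\,D\big(a(X,y),b(T,y)\big).$$
Here $D(a,b)=a\log(a/b)-a+b$, and $b$ ranges over functions with values in $\mathcal I$. The minimum is attained at the conditional mean. Note that $\Psi(r)=\mathrm{Suff}(T)$.

*Model error.* Fix $b\in\mathcal I$, and write $v=\log(u^2/b)$ for $u^2\in\mathcal I$. The squared derivative of $u\mapsto\sqrt{D(u^2,b)}$ is, for $v\neq0$,
$$\frac{v^2}{v-1+e^{-v}}\le2+\max(v,0)\le2+4\log B.$$
The first inequality follows from $e^{-v}\ge1-v+v^2/2$ when $v<0$, and from $(2+v)e^{-v}\ge2-v$ when $v>0$. Insert the minimizer $b$ for either of $r,q$ into the problem for the other. Minkowski's inequality gives
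$$\big(\sqrt{\Psi(r)}-\sqrt{\Psi(q)}\big)^2\le(2+4\log B)\,\mathbb E_{\mathbb P_X\otimes\nu}(\sqrt r-\sqrt q)^2\le(2+4\log B)\,\mathcal E.\tag{8}$$
The last step bounds squared Hellinger distance by KL divergence.

*Bank error.* Let $\nu_N$ be the empirical law of the bank, and let $\mathcal C$ be the convex hull of the functions $q(x,\cdot)$. The function $\ell(a)=a\log a$ is Lipschitz on $\mathcal I$ with constant $L=1+2\log B$. Put
$$\Delta_1=\sup_{a\in\mathcal C}|(\nu_N-\nu)(a)|,\qquad\Delta_2=\sup_{a\in\mathcal C}|(\nu_N-\nu)(\ell\circ a)|.$$

Let $q_N(x,y)=q(x,y)/\nu_N(q(x,\cdot))$. Then $q_N(x,y_j)=N\pi_j(x)\in\mathcal I$ and $|q_N-q|\le B^2\Delta_1$. By homogeneity of $\mathrm{Ent}$,
$$\widehat{\mathrm{Suff}}(T)=\sum_y\nu_N(y)\,\mathrm{Ent}(q_N(X,y)|T).$$
Replacing $q_N$ by $q$ changes this expression by at most $2LB^2\Delta_1$. Both $q(X,\cdot)$ and $\mathbb E[q(X,\cdot)|T]$ lie in $\mathcal C$, so then replacing $\nu_N$ by $\nu$ changes it by at most $2\Delta_2$. Thus, for all $T$,
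$$|\widehat{\mathrm{Suff}}(T)-\Psi(q)|\le2LB^2\Delta_1+2\Delta_2.\tag{9}$$

The kernel $e^{\langle u,v\rangle}$ has a feature map $\Phi$ with $\|\Phi(u)\|\le\sqrt B$ whenever $\|u\|_2^2\le\log B$. Each member of $\mathcal C$ has the form $y\mapsto\langle\beta,\Phi(g(y))\rangle$ with $\|\beta\|\le B^{3/2}$. Hence $\mathcal C$ has Rademacher complexity at most $B^2/\sqrt N$. Symmetrization, contraction and the bounded differences inequality [BM02] give
$$\max(\Delta_1,\Delta_2/L)\le c'B^2\sqrt{\log(2/\zeta)/N}$$
with probability at least $1-\zeta$. Combine this with (8) and (9). ∎

We work on the event of Lemma 3. The likelihood of $(k,j_1,\dots,j_k)$, as a function of $x$, is proportional to
$$\exp\Big\langle f(x),\sum_{i\le k}g(y_{j_i})\Big\rangle\Big/\Big(\sum_{j\le N}e^{\langle f(x),g(y_j)\rangle}\Big)^k.$$
So the index sequence and $\widehat U_t$ induce the same posterior on $X$. We may therefore treat $\widehat U_t$ as the resampling statistic of the pair $(X,J)$. The quantities $I(V;X|T)$ do not depend on whether the target is $Y$ or $J$.

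**Part (a).** For $t\ge\hat t$, Lemma 3 gives $\mathrm{Suff}(\widehat U_t)\le(\sqrt{\varepsilon/2}+\sqrt{\varepsilon/16})^2\le\varepsilon$. If $\mathrm{Suff}(T)\le\delta$, then $\widehat{\mathrm{Suff}}(T)\le4\delta$, and (4) gives $I(\widehat U_t;X|T)\le4t\delta$.

For (2), round $f(X)$ to a net of radius $a=\sqrt{\varepsilon/(2\log B)}$ in the ball of radius $\sqrt{\log B}$, and call the result $V$. The volume bound gives $I(V;X)\le p\log(1+3\log B/\sqrt\varepsilon)$. Rounding changes each logit by at most $a\sqrt{\log B}$. By Hoeffding's lemma, the KL divergence between the two softmax distributions is at most $a^2\log B/2=\varepsilon/4$. Hence $\widehat{\mathrm{Suff}}(V)\le\varepsilon/4$, and (6) at level $\varepsilon/2$ gives (2).

**Part (b).** Lemma 3 with $T$ constant gives $\varepsilon/2<I(X;J)\le2I$. Theorem 2(a) for the pair $(X,J)$ gives $\hat t\varepsilon/2\le I(\widehat U;X)$, which proves the first claim.

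If $\mathrm{Suff}(V)\le\varepsilon/16$, then $\widehat{\mathrm{Suff}}(V)\le\varepsilon/4$. By Lemmas 3 and 1(c), the redundancy of $V$ at level $\delta$ for the pair $(X,J)$ is at most $\mathrm{Red}_{4\delta}(V)\le4\,\mathrm{Red}_\delta(V)$. Theorem 2(b), at level $\varepsilon/2$ with $\gamma=1/2$, therefore gives
$$\hat t\,\delta\le16\big(\log_2(I/\varepsilon)+4\big)\,\mathrm{Red}_\delta(V).$$
The second claim follows from $\mathrm{Red}_\delta(\widehat U)\le4\hat t\delta$. ∎

## C Proof of Proposition 6

Let $A=(A_+,A_-)$. Then $\mathrm{Suff}(A)=I(S;J)\le\gamma^2=\delta$.

**The bottleneck optimum.** The statistic $(S,A_S)$ has sufficiency $\varepsilon$ and entropy $L+\log2$. Hence any bottleneck optimum $V$ has $I(V;X)\le L+\log2$. Put $a=H(A_S|V,S)$ and $b=H(A_{-S}|V,S)$. Then
$$a+b\ge2L-I(V;X)\ge L-\log2,\qquad\frac{1-\gamma}2L\ge\mathrm{Suff}(V,S)=\gamma a+\frac{1-\gamma}2(a+b).$$
It follows that $a\le(\log2)/(2\gamma)$, and so
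$$\frac12\sum_{\sigma=\pm}\big[H(A_\sigma|V,S=-\sigma)-H(A_\sigma|V,S=\sigma)\big]=b-a\ge L-O(\sqrt L).\tag{10}$$

Let $\theta$ be the total variation distance between the laws of $(V,A)$ under $S=+$ and $S=-$. These laws are two-component mixtures that share a component of weight $1-\theta$. Conditioning on the mixture label lowers a conditional entropy by an amount between $0$ and $\log2$. Each bracket in (10) is therefore at most $\theta L+\log2$, and so $\theta\to1$. Thus $S$ can be recovered from $(V,A)$ with vanishing error. Fano's inequality gives
$$\mathrm{Red}_\delta(V)\ge I(V;X|A)=I(V,A;S)\to\log2.$$

**The resampling statistic.** Given $S$, each of $A_\pm$ fails to appear in $U_t$ with probability at most $e^{-t(1-\gamma)/2}$. Hence, for large $n$,
$$\mathrm{Suff}(U_2)=I(S;J|U_2)+H(A_J|J,U_2)\le\gamma^2+Le^{-(1-\gamma)}\le\varepsilon.$$
So $t_\varepsilon\le2$, and Theorem 2(a) gives $\mathrm{Red}_\delta(U_{t_\varepsilon})\le2/L$. ∎
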